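# Critical dimensions for the iterative plug-in bandwidth and the simple mode of a spatial process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative plug-in rule inserts a kernel density estimate into the formula for the optimal bandwidth and repeats the operation. It has been used to compute the simple mode of a real-valued spatial process. We ask what it does for $\mathbb R^d$-valued data. The process is assumed to be stationary, to mix faster than any power, and to have bounded conditional densities and a smooth marginal density. With the Gaussian kernel and $m$ observations, the rule finds $4^{-1/5}$ times the optimal bandwidth when $d=1$. When $d=2$, its largest fixed point has order $m^{-1/5}$ instead of $m^{-1/6}$, with a nondegenerate limit law. When $d\ge3$, the bandwidth collapses to zero and the simple mode is inconsistent. Another kernel restores the optimal order for $d\le4$. For $d\ge5$, the collapse occurs with every smooth, rapidly decreasing, symmetric probability kernel.

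## 1. Introduction

The simple mode is the observation at which a kernel density estimate is highest. It goes back to Devroye (1979) and was studied by Abraham et al. (2003, 2004). The paper that prompted this work, cited as [S], treats it for mixing random fields. The theorems of [S] concern deterministic bandwidths, whereas its univariate simulations use the iterative plug-in rule of Scott et al. (1977). That rule is written down in [S] for the Gaussian kernel in every dimension, but it is set aside in the bivariate simulations for computational reasons. What would it have produced there?

The rule estimates the curvature of the density with the same bandwidth as the density itself. For independent data, the resulting diagonal bias is well known; see Scott and Terrell (1987) and Hall and Marron (1987). Our univariate constant can be guessed from their formulas, and we claim no novelty for its value. Later selectors use a separate pilot bandwidth, as in Sheather and Jones (1991), Duong and Hazelton (2003) and Chacón and Duong (2010). Our negative results do not concern those selectors. We know of no analysis of the original iteration in several dimensions, even for independent data.

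Its behaviour depends on one number attached to the kernel. For the Gaussian kernel, this number is exactly critical in dimension two, where a Gaussian process decides the outcome. For general probability kernels, we prove an uncertainty inequality which shows that four is the last dimension in which the rule can work.

Section 2 gives the setting and Section 3 the results. Section 4 gives numerical values, and Section 5 contains the proofs.

## 2. The iterative plug-in rule for a spatial process

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary $\mathbb R^d$-valued field, and let $X$ have its marginal density $f$. We observe $S_{\mathbf n}=\{X_{\mathbf i}:\mathbf i\in I_{\mathbf n}\}$ on a rectangle $I_{\mathbf n}$ with $m$ sites. Limits are taken as $m\to\infty$. Write $R(g)=\int g^2$ and

$$f_{\mathbf n,b}(x)=\frac1{mb^d}\sum_{\mathbf i\in I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}b\Big).$$

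For a kernel with identity covariance matrix, the asymptotically optimal bandwidth for the mean integrated squared error and its plug-in version are

$$b_{\rm opt}=\Big(\frac{d\,R(K)}{m\,R(\Delta f)}\Big)^{1/(d+4)},\qquad \Phi(b)=\Big(\frac{d\,R(K)}{m\,R(\Delta f_{\mathbf n,b})}\Big)^{1/(d+4)}.$$

From a starting value $b_0>0$, the rule and the associated simple modes are

$$b_{k+1}=\Phi(b_k),\qquad \theta_{\mathbf n,k}\in\arg\max_{S_{\mathbf n}}f_{\mathbf n,b_k}.\tag{2.1}$$

We use the following assumptions.

**H1.** For finite sets of sites $E,E'$, the strong mixing coefficient between the corresponding $\sigma$-fields is at most $h(\operatorname{Card}E,\operatorname{Card}E')\,\varphi(\operatorname{dist}(E,E'))$. Here $h$ is nondecreasing, $\varphi$ is nonincreasing, and $\varphi(t)=O(t^{-\zeta})$ for every $\zeta>0$.

**H2.** The conditional law of $X_{\mathbf 0}$ given $(X_{\mathbf j})_{\mathbf j\ne\mathbf 0}$ has a density bounded by a nonrandom constant.

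**H3.** $f$ is of class $C^2$ with bounded second derivatives, and $\Gamma^2:=R(\Delta f)<\infty$.

**H4.** $K$ is an even probability density of class $C^3$ with identity covariance matrix. Its derivatives of orders $0$ to $3$ decrease faster than any power.

**Remark 2.1.** H1 and H2 hold for independent data with a bounded density. They also hold for Gaussian fields with rapidly decreasing covariances and a uniformly positive definite spectral density matrix. They are stronger than the dependence assumptions of [S], where $\zeta$ is fixed and only pair densities are bounded. The covariance condition in H4 is a normalization, since a common linear change of the data and the kernel leaves $\Phi$ unchanged. Also $\Gamma>0$, because a bounded density cannot be harmonic.

The number governing the iteration is

$$\rho(K)=\frac{R(\Delta K)}{d\,R(K)}.$$

For the Gaussian kernel, Plancherel's formula gives $\rho=(d+2)/4$.

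Put $L=\Delta K*\Delta K$. Expanding the square in $R(\Delta f_{\mathbf n,b})$ gives

$$T(b):=\Big(\frac b{\Phi(b)}\Big)^{d+4}=\rho+\frac1{m\,d\,R(K)}\sum_{\mathbf i\ne\mathbf j}L\Big(\frac{X_{\mathbf i}-X_{\mathbf j}}b\Big).\tag{2.2}$$

With $X'$ an independent copy of $X$, set

$$\mu(b)=\mathbb E\,L\Big(\frac{X-X'}b\Big),\qquad D(b)=\frac{(m-1)\mu(b)}{d\,R(K)}.$$

The iteration may visit any bandwidth, so we need an approximation on the whole half-line.

**Proposition 2.1.** *Under H1–H4, $D>0$ and*

$$\sup_{b>0}\frac{|T(b)-\rho-D(b)|}{1+D(b)}\longrightarrow0\quad\text{in probability.}$$

## 3. Main results

**Theorem 3.1.** *Assume H1–H4.*

*(a) Let $\rho<1$ and $\epsilon>0$. With probability tending to one, for every $b_0>0$,*

$$\limsup_{k\to\infty}\Big|\frac{b_k}{b_{\rm opt}}-(1-\rho)^{1/(d+4)}\Big|\le\epsilon .$$

*(b) Let $\rho>1$ and $\rho^{-1/(d+4)}<q<1$. With probability tending to one, $\Phi(b)\le qb$ for all $b>0$, so that $b_k\le q^kb_0$.*

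In case (b), the equation $b=\Phi(b)$ has no positive solution, so a better root-finding method cannot help. One may try to change the kernel instead.

**Theorem 3.2.** *If $d\ge5$, every probability density $K\in H^2(\mathbb R^d)$ with a finite second moment satisfies*

$$\Big(\int|x|^2K\Big)^2\int(\Delta K)^2>d^3\int K^2.\tag{3.1}$$

*In particular, $\rho(K)>1$ under H4. If $d\le4$, the kernel*

$$K_4(x)\propto\Big(1-\frac{|x|^2}{d+10}\Big)_+^4$$

*satisfies H4 and has $\rho(K_4)<1$.*

Inequality (3.1) is a second-order relative of the variance products studied by Dreier et al. (2001). It requires neither symmetry nor unimodality. There is little room in dimension five, where $\rho(K_4)=1.064$.

**Corollary 3.1.** *Assume H1–H3. If $d\le4$, some kernel satisfying H4 leads (2.1) to bandwidths of the order of $b_{\rm opt}$, with probability tending to one. If $d\ge5$, then for each kernel satisfying H4, with probability tending to one, $b_k\to0$ from every starting value.*

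For the Gaussian kernel, Theorem 3.1 gives the factor $4^{-1/5}$ when $d=1$ and collapse when $d\ge3$. It says nothing when $d=2$, since then $\rho=1$.

To describe that case, let $Z$ be the smooth centered Gaussian process on $(0,\infty)$ with

$$\mathbb E\,Z(s)Z(t)=(s+t)^{-5}.$$

For instance, $Z(s)=24^{-1/2}\int_0^\infty u^2e^{-su}\,dB(u)$ for a Brownian motion $B$. Define

$$W=\sup\{s>0:Z(s)=-1\}.$$

**Theorem 3.3.** *Assume H1–H3, let $d=2$, and let $K$ be Gaussian. Then $0<W<\infty$ almost surely, and $W$ has no atoms. The number of positive fixed points of $\Phi$ tends to infinity in probability, and the largest one, $\hat b$, satisfies*

$$m^{1/5}\,\hat b\ \longrightarrow\ \Big(\frac{12R(f)}{\pi\Gamma^4}\Big)^{1/10}\sqrt W\quad\text{in distribution.}$$

*If $m^{1/5}b_0\to\infty$ in probability, then $b_k\downarrow\hat b$ with probability tending to one.*

The starting value may depend on the data, and any value of the usual order $m^{-1/6}$ is allowed. The law of $W$ depends neither on $f$ nor on the spatial dependence. We do not treat other kernels with $\rho=1$.

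We now turn to the mode.

**Theorem 3.4.** *Assume H1–H4 and $\mathbb E|X|^2<\infty$, and let $f$ have a unique maximizer $\theta$.*

*(a) If $\rho<1$, or in the setting of Theorem 3.3 with $m^{1/5}b_0\to\infty$ in probability, then*

$$\limsup_{k\to\infty}|\theta_{\mathbf n,k}-\theta|\longrightarrow0\quad\text{in probability.}$$

*(b) Let $K$ be Gaussian and $d\ge3$. With probability tending to one, $\theta_{\mathbf n,k}$ belongs to the closest pair of observations for all large $k$. Either member of this pair converges in distribution to the law with density $f^2/R(f)$.*

Thus the Gaussian rule, started as above and iterated to its limit, estimates the mode consistently exactly when $d\le2$. The Poisson limit behind (b) is classical for independent data (Silverman and Brown, 1978). The density $f^2/R(f)$ also appears in [M] for the smallest spacing of a univariate sample.

## 4. Numerical illustration

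The following values come from the formulas of this paper, not from simulation.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho$, Gaussian kernel | 0.75 | 1 | 1.25 | 1.5 | 1.75 |
| $\rho$, kernel $K_4$ | 0.542 | 0.686 | 0.819 | 0.945 | 1.064 |

For the Gaussian kernel and a bivariate normal density with covariance $\sigma^2I$, we have $b_{\rm opt}=\sigma m^{-1/6}$. Theorem 3.3 then reads

$$m^{1/30}\,\hat b/b_{\rm opt}\longrightarrow12^{1/10}\sqrt W .$$

The loss of order is therefore very slow. The relative fluctuations of $\hat b$, however, do not vanish as the sample grows.

## 5. Proofs

Constants $c,C>0$ do not depend on $\mathbf n$ or $b$. By H1 and the covariance inequality,

$$\operatorname{Var}\sum_{\mathbf i\in I_{\mathbf n}}g(X_{\mathbf i})\le Cm\|g\|_\infty^2.\tag{5.1}$$

We first prepare moment estimates for sums over pairs. A real symmetric function $F(x,y)$ has *size* $\beta\in(0,1]$ if

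$$F(x,y)=\int e^{i(s\cdot x+t\cdot y)}\nu(ds,dt),\qquad \sup_y\int|F(x,y)|\,dx\le C\beta,$$

where $\nu$ is a complex measure of total variation at most $C$. Put

$$g(x)=\mathbb EF(x,X),\quad \tilde F(x,y)=F(x,y)-g(x)-g(y)+\mathbb Eg(X),\quad Q(F)=\sum_{\mathbf i\ne\mathbf j}\tilde F(X_{\mathbf i},X_{\mathbf j}).$$

Then $\|g\|_\infty\le C\beta$. Moreover, $\tilde F$ has the same integral representation as $F$, with both exponentials centered.

Fix $k$, functions $F_1,\dots,F_k$ of size $\beta$, and $p=m^\varepsilon$ with $\varepsilon>0$ small. A *configuration* is a list of $k$ pairs $(\mathbf i_e,\mathbf j_e)$ with $\mathbf i_e\ne\mathbf j_e$. It defines a multigraph with $v$ distinct sites and $\kappa\le v/2$ connected components. Separately, joining sites at distance at most $p$ divides them into $\ell$ *clusters*. We use three facts.

**(i)** At most $Cm^\ell p^{N(v-\ell)}$ configurations have given values of $v$ and $\ell$.

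**(ii)** We have $\mathbb E\prod_e|F_e(X_{\mathbf i_e},X_{\mathbf j_e})|\le C\beta^{v-\kappa}$, and likewise for the $\tilde F_e$. To see this, keep a spanning forest and bound the other factors by constants. Then remove the leaves one at a time, conditioning on all other sites. By H2, each removal gives a factor $C\beta$.

**(iii)** Making the clusters independent changes $\mathbb E\prod_eF_e$, or $\mathbb E\prod_e\tilde F_e$, by at most $C\varphi(p)$. Indeed, the integral representation reduces this to products of bounded functions of single clusters, to which the covariance inequality applies. Summed over all configurations, these errors are $O(m^{-r})$ for every $r$.

Part (b) of the next lemma is a spatial counterpart, by the method of moments, of the central limit theorem of Hall (1984).

**Lemma 5.1.** *Assume H1 and H2, and let $F,F_1,\dots,F_k$ have size $\beta$.*

*(a) For $\delta>0$ and $\beta\ge m^{-4d}$, we have $\mathbb EQ(F)^2\le C_\delta m^{2+2\delta}\beta$.*

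*(b) Uniformly for $m^{-1}\le\beta\le m^{-1/4}$,*

$$\mathbb E\prod_{e=1}^kQ(F_e)=m^k\sum_\pi\prod_{\{e,e'\}\in\pi}2\,\mathbb E\big[(F_eF_{e'})(X,X')\big]+o(m^k\beta^{k/2}),$$

*where $\pi$ runs over the pairings of $\{1,\dots,k\}$.*

**Proof.** Suppose that a cluster contains only one of the $2k$ endpoints. Once the clusters are made independent, the expectation vanishes by centering. By (iii), we may discard such configurations, and then $\ell\le k$.

For $k=2$, at most $Cm^2p^{2N}$ configurations remain. Each contributes at most $C\beta$, which proves (a).

For (b), take $p^N=m^{1/16}$. By (i) and (ii), the configurations with given $(v,\kappa,\ell)$ contribute at most

$$C\,(m\beta^{1/2})^\ell\,(p^N\beta^{1/2})^{v-\ell}\,\beta^{v/2-\kappa}.$$

This is $o(m^k\beta^{k/2})$ unless $\ell=v=k=2\kappa$. In that case each cluster is one site used twice, and each component is a double edge. A given pairing arises from $(2m^2)^{k/2}(1+o(1))$ such configurations. We conclude by (iii) and the relation

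$$\mathbb E(\tilde F_e\tilde F_{e'})(X,X')=\mathbb E(F_eF_{e'})(X,X')+O(\beta^2).\qquad\square$$

**Proof of Proposition 2.1.** With $K_b=b^{-d}K(\cdot/b)$, we have $\mu(b)=b^{d+4}R(K_b*\Delta f)$. This function is continuous and positive, and it tends to $L(0)>0$ at infinity. Using also Young's inequality and $K_b*\Delta f\to\Delta f$ in $L^2$, we obtain

$$c\min(b,1)^{d+4}\le\mu(b)\le\Gamma^2b^{d+4},\qquad \mu(b)\sim\Gamma^2b^{d+4}\quad(b\to0).\tag{5.2}$$

We treat three ranges of $b$.

*Small bandwidths.* For $b\le m^{-3}$, we have $|L(z/b)|\le C(1+m^3|z|)^{-d-1}$. By H2 and (2.2),

$$\mathbb E\sup_{b\le m^{-3}}|T(b)-\rho|\le Cm^{1-3d}\to0 .$$

Also $D\to0$ uniformly in this range.

*Large bandwidths.* For $b\ge1$, the functions $F_b(x,y)=L((x-y)/b)$ are uniformly bounded and uniformly Lipschitz. By (5.1), the empirical measure converges in probability to the law of $X$ in the bounded Lipschitz metric. Hence

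$$\sup_{b\ge1}\Big|m^{-2}\sum_{\mathbf i,\mathbf j}F_b(X_{\mathbf i},X_{\mathbf j})-\mu(b)\Big|\to0$$

in probability. This suffices, since $D(b)\ge cm$.

*Intermediate bandwidths.* With $g_b(x)=\mathbb EF_b(x,X)$, Hoeffding's decomposition gives

$$d\,R(K)\,\big(T(b)-\rho-D(b)\big)=V(b)+Q(F_b)/m,\tag{5.3}$$

where $V(b)=2(1-1/m)\sum_{\mathbf i}(g_b(X_{\mathbf i})-\mu(b))$.

Applying $b\,\partial_b$ to the right-hand side replaces $L$ by $L_1(z)=-z\cdot\nabla L(z)$. By H4, $L$ and $L_1$ are finite sums of convolutions of two rapidly decreasing $L^2$ functions. Their Fourier transforms are therefore integrable, so $F_b$ and $b\,\partial_bF_b$ have size $b^d$. Both $L$ and $L_1$ are even with integral zero. Taylor's formula and H3 thus give

$$\|g_b\|_\infty+\|b\,\partial_bg_b\|_\infty\le Cb^{d+2}.$$

Every $C^1$ function $U$ satisfies

$$\sup_{[b/2,b]}U^2\le C\int_{b/2}^b\big(U(u)^2+u^2U'(u)^2\big)\frac{du}u .$$

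By (5.1) and Lemma 5.1(a), it follows that, for $m^{-3}\le b\le1$,

$$\mathbb E\sup_{[b/2,b]}|V|\le Cm^{1/2}b^{d+2},\qquad \mathbb E\sup_{u\in[b/2,b]}\frac{|Q(F_u)|}m\le Cm^\delta b^{d/2}.\tag{5.4}$$

Put $y=mb^{d+4}$ and $\gamma=d/(2d+8)<1/2$. These bounds equal $Cm^{-\gamma}y^{\gamma+1/2}$ and $Cm^{\delta-\gamma}y^\gamma$, while $1+D\ge c(1+y)$ on $[b/2,b]$. Choose $\delta<\gamma$ and sum over the $O(\log m)$ dyadic intervals. $\square$

**Proof of Theorem 3.1.** Fix a small $\eta>0$. We work on the event where the supremum in Proposition 2.1 is at most $\eta$. There,

$$\rho-\eta+(1-\eta)D\le T\le\rho+\eta+(1+\eta)D.$$

Since $\Phi(b)=b\,T(b)^{-1/(d+4)}$, the lower bound proves (b).

For (a), take $\eta<\min(\rho,1-\rho,1/4)$ and put $y=(b/b_{\rm opt})^{d+4}$. The iteration becomes $y_{k+1}=y_k/T(b_k)$. By (5.2), $D\le y$ everywhere. There is also a constant $Y\ge2$ such that, for large $m$, we have $T\ge2$ when $y\ge Y$ and $D\ge(1-\eta)y$ when $y\le Y$.

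Every orbit therefore enters $(0,Y]$. Whenever $y_k\le Y$,

$$\frac{\rho-\eta}{y_k}+1-2\eta\le\frac1{y_{k+1}}\le\frac{\rho+\eta}{y_k}+1+\eta .$$

In particular $y_{k+1}\le2$, so the orbit stays in $(0,Y]$. Iterating these inequalities gives

$$\frac{1-\rho-\eta}{1+\eta}\le\liminf_k y_k\le\limsup_k y_k\le\frac{1-\rho+\eta}{1-2\eta}.$$

Since $\eta$ is arbitrary, (a) follows. $\square$

**Proof of Theorem 3.2.** Let $\omega$ be the volume of the unit ball $\mathbb B$, and put $w=(1-|x|^2)_+$. Then

$$\int w^k=\omega\prod_{l=1}^k\frac{2l}{d+2l},\qquad \Delta w^4=48w^2-8(d+6)w^3.$$

The density proportional to $w^4$ therefore has covariance $I/(d+10)$, and

$$\rho(K_4)=\frac{3(d+2)(d+14)(d+16)}{35(d+10)^2}.$$

This is less than one for $d\le4$.

Now let $d\ge5$. By scaling, assume $\int|x|^2K=d$. Write $R=R(K)$ and $J=\int|\nabla K|^2$. We must show that $R(\Delta K)>dR$.

Let $j_\nu$ be the first positive zero of the Bessel function of order $\nu$, and set

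$$A=j_{d/2-1}^2,\qquad B=j_{d/2}^2.$$

The sharp Nash inequality of Carlen and Loss (1993), applied to a function of unit $L^1$ norm, states that

$$\frac JR\ge\frac{dB}{d+2}\,\xi,\qquad\text{where }\xi=\Big(\frac{2\omega R}{d+2}\Big)^{2/d}.\tag{5.5}$$

*Step 1: $d\ge8$.* The moment condition gives

$$\int K(x)\,w\big(x/\sqrt{d+4}\big)\,dx\ge\frac4{d+4}.$$

By Cauchy–Schwarz, we obtain the Epanechnikov bound $\omega R\ge2(d+2)(d+4)^{-1-d/2}$. Integration by parts and Cauchy–Schwarz also give $R(\Delta K)/R\ge(J/R)^2$.

The function $j_\nu-\nu$ is positive and concave on $[0,\infty)$ (Elbert, 1977), hence nondecreasing. Since $j_4>7.5$, we have $B\ge(d+7)^2/4$. Combining these facts with (5.5),

$$\frac{R(\Delta K)}{dR}\ge\frac{d(d+7)^4}{16(d+2)^2(d+4)^2}\,\Big(1+\frac d4\Big)^{-4/d}.$$

The second factor increases with $d$. So does the first, because its logarithmic derivative is at least $1/d-16/((d+2)(d+7))>0$. At $d=8$, the product is $225/(128\sqrt3)>1$.

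*Step 2: a decomposition for $d=5,6,7$.* For $a>0$,

$$R(\Delta K)-dR=R(\Delta K+aK)+\big[2aJ-(a^2+d)R\big].\tag{5.6}$$

By (5.5), the bracket multiplied by $\omega$ is at least

$$adB\,\xi^{1+d/2}-\tfrac12(a^2+d)(d+2)\,\xi^{d/2}.$$

This expression is smallest at $\xi=(a^2+d)/(2aB)$. Thus

$$\omega\big[2aJ-(a^2+d)R\big]\ge-P,\qquad P=(a^2+d)\Big(\frac{a^2+d}{2aB}\Big)^{d/2}.\tag{5.7}$$

*Step 3: a test function.* Let $e>0$ be the first Dirichlet eigenfunction of $\mathbb B$, with $\int e^2=1$ and $-\Delta e=Ae$. It is radial. Rellich's identity gives $d\omega\,e'(1)^2=2A$, and the divergence theorem gives $A\int e=d\omega|e'(1)|$. Consequently,

$$\Big(\int e\Big)^2=\frac{2d\omega}A,\qquad \langle w,e\rangle=\frac{2d}A\int e .$$

On $\mathbb B$, put $\psi=w-\langle w,e\rangle e$. It vanishes on the boundary and satisfies

$$(\Delta+A)\psi=A-2d-A|x|^2,\qquad \psi'(1)=-2+\frac{4d}A,$$

$$\int_{\mathbb B}\psi^2=\omega\tau,\qquad \tau=\frac8{(d+2)(d+4)}-\frac{8d^3}{A^3}.$$

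Suppose that $A>(a+2)d$, so that $\psi'(1)<0$. Let $u(x)=\lambda^dK(\lambda x)$ with $\lambda^2=A/a$. Green's formula gives

$$\int_{\mathbb B}\psi\,(\Delta+A)u=\int_{\mathbb B}(A-2d-A|x|^2)\,u-\psi'(1)\int_{\partial\mathbb B}u .$$

Since $u\ge0$, the boundary contribution is nonnegative. The polynomial is negative outside $\mathbb B$. The right-hand side is therefore at least

$$\int_{\mathbb R^d}(A-2d-A|x|^2)\,u=A-(a+2)d .$$

Now $R(\Delta u+Au)=\lambda^{d+4}R(\Delta K+aK)$, so Cauchy–Schwarz yields

$$\omega R(\Delta K+aK)\ge G,\qquad G=\Big(\frac aA\Big)^{2+d/2}\frac{(A-(a+2)d)^2}\tau .\tag{5.8}$$

*Step 4: conclusion.* The tabulated Bessel zeros give the following values.

| $d$ | $a$ | $A$ | $B$ | $\tau$ | $G$ | $P$ |
|---|---|---|---|---|---|---|
| 5 | 3/2 | 20.19073 | 33.21746 | 0.005493 | $>0.0109$ | $<0.0104$ |
| 6 | 3/2 | 26.37462 | 40.70647 | 0.005814 | $>0.00295$ | $<0.00255$ |
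| 7 | 2 | 33.21746 | 48.83119 | 0.005942 | $>0.00088$ | $<0.00047$ |

In each row, $A>(a+2)d$ and $G>P$. The result follows from (5.6)–(5.8). $\square$

**Proof of Corollary 3.1.** Combine Theorems 3.1 and 3.2. $\square$

**Proof of Theorem 3.3.** *Step 1: the limit process.* The processes $Z(\lambda\,\cdot)$ and $\lambda^{-5/2}Z$ have the same law. Hence $\sum_{l\ge0}\mathbb E\sup_{[2^l,2^{l+1}]}|Z|<\infty$. It follows that $Z(s)\to0$ almost surely at infinity, so $W<\infty$.

The stationary Gaussian process $e^{5t/2}Z(e^t)$ has covariance $(2\cosh(t/2))^{-5}$, so it is ergodic. It takes values above $1$ and below $-1$ at arbitrarily negative times. Therefore $1+Z$ changes sign infinitely often near zero, and $W>0$. Finally, $\mathbb P(W=s)\le\mathbb P(Z(s)=-1)=0$.

*Step 2: convergence on compact intervals.* Define $a_m$ and $Y_m$ by

$$a_m^{10}=\frac{12R(f)}{\pi\Gamma^4m^2},\qquad Y_m(s)=\frac{2R(K)\,(T(b)-1)}{\Gamma^2mb^6}\quad\text{at }b=a_m\sqrt s .$$

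The zeros of $Y_m$ correspond to the fixed points of $\Phi$. By (5.2)–(5.4), uniformly on compact subsets of $(0,\infty)$,

$$Y_m(s)=1+Z_m(s)+o_{\mathbb P}(1),\qquad Z_m(s)=\frac{Q(F_{a_m\sqrt s})}{\Gamma^2m^2a_m^6s^3}.$$

Indeed, the contribution of $V$ is $O_{\mathbb P}(m^{-1/2}a_m^{-2})=O_{\mathbb P}(m^{-1/10})$.

The Fourier transform of $L$ is $|\eta|^4e^{-|\eta|^2}$. By Plancherel's formula,

$$\int L(z/\sqrt s)\,L(z/\sqrt t)\,dz=\frac{6(st)^3}{\pi(s+t)^5}.$$

The density of $X-X'$ is bounded and continuous, with value $R(f)$ at zero. Therefore

$$2\,\mathbb E\big(F_{a_m\sqrt s}F_{a_m\sqrt t}\big)(X,X')\sim\frac{12R(f)\,a_m^2(st)^3}{\pi(s+t)^5}.$$

By Lemma 5.1(b), all joint moments of $Z_m$ converge to those of $Z$. The same lemma, applied to $F_b$ and $b\,\partial_bF_b$, bounds $\mathbb EZ_m'(s)^2$ on compact intervals. This gives tightness. Thus $Y_m\to1+Z$ in distribution in $C[s_0,s_1]$ whenever $0<s_0<s_1<\infty$.

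Having at least a given number of strict sign changes is an open condition in this space. By Step 1, the number of fixed points tends to infinity in probability.

*Step 3: large fixed points.* By Proposition 2.1 and (5.2), with probability tending to one, $T>1$ on $[m^{-1/7},\infty)$.

Let $s_1\ge1$, and cover $[a_m\sqrt{s_1},m^{-1/7}]$ by intervals $[b/2,b]$ with $b=2^la_m\sqrt{s_1}$, $l\ge1$. On these intervals, Lemma 5.1(b) allows us to take $\delta=0$ in (5.4). By (5.3) and Markov's inequality, the probability that $T\le1$ somewhere on $[b/2,b]$ is at most

$$C\,\frac{m^{1/2}b^4+b}{mb^6}.$$

Summing over $l$ gives

$$\limsup_m\mathbb P\big(Y_m(s)\le0\text{ for some }s\ge s_1\big)\le Cs_1^{-5/2}.\tag{5.9}$$

*Step 4: the largest fixed point.* Bulinskaya's lemma states that a $C^1$ process with uniformly bounded one-dimensional densities on a compact interval almost surely has no critical point at a given level there (Azaïs and Wschebor, 2009, Chapter 1). Since $Z(s_0)$ and $Z(s_1)$ have densities, $\min_{[s_0,s_1]}(1+Z)$ has no atom at zero. By Step 2,

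$$\mathbb P(Y_m>0\text{ on }[s_0,s_1])\to\mathbb P(1+Z>0\text{ on }[s_0,s_1]).$$

Letting $s_1\to\infty$ and using (5.9), we obtain $\mathbb P(\hat b^2/a_m^2<s_0)\to\mathbb P(W<s_0)$ for every $s_0>0$.

*Step 5: the iteration.* For the Gaussian kernel,

$$R(\Delta f_{\mathbf n,b})=(2\pi)^{-2}\int|\eta|^4e^{-b^2|\eta|^2}\Big|\frac1m\sum_{\mathbf j}e^{i\eta\cdot X_{\mathbf j}}\Big|^2d\eta$$

decreases in $b$, so $\Phi$ is increasing. Also $T(b)\to m$ as $b\to\infty$. Hence $\hat b\le\Phi(b)<b$ for $b>\hat b$, and every orbit starting above $\hat b$ decreases to $\hat b$. The assumption on $b_0$ gives $\mathbb P(b_0>\hat b)\to1$. $\square$

**Proof of Theorem 3.4.** (a) By Theorem 3.2, $d\le4$. By Theorems 3.1 and 3.3, with probability tending to one, $b_k$ eventually lies in $\mathcal B=[m^{-2/9},m^{-1/9}]$. On this interval, $mb^d\ge m^{1/9}$.

Put $U(x,b)=f_{\mathbf n,b}(x)-\mathbb Ef_{\mathbf n,b}(x)$. Expand $\mathbb EU^{2r}$ and group the $2r$ sites into clusters, with $p^{2N}=m^{1/18}$. As in Lemma 5.1, terms with a cluster containing only one factor are smaller in total than any power of $m$. For $\ell\le r$, at most $Cm^\ell p^{2rN}$ terms have $\ell$ clusters. By H2, each is at most $C(mb^d)^{-2r}b^{d\ell}$. Thus

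$$\mathbb EU(x,b)^{2r}\le Cm^{-r/18},\qquad b\in\mathcal B .$$

The function $U$ is Lipschitz on $\mathbb R^d\times\mathcal B$ with constant at most $Cm^2$. Take a grid of mesh $m^{-3}$ in $\{|x|\le m\}\times\mathcal B$. A union bound with $r$ large shows that $U\to0$ uniformly on this set, in probability.

Moreover, $\mathbb P(\max_{\mathbf i}|X_{\mathbf i}|>m)\le\mathbb E|X|^2/m$ and $\|\mathbb Ef_{\mathbf n,b}-f\|_\infty\le Cb^2$. Consequently,

$$\liminf_kf(\theta_{\mathbf n,k})\ge\max_{S_{\mathbf n}}f-o_{\mathbb P}(1)=f(\theta)-o_{\mathbb P}(1),$$

where the last equality follows from (5.1) applied to neighborhoods of $\theta$. By H2 and H3, $f$ is Lipschitz, so it vanishes at infinity. Uniqueness of its maximizer completes the proof of (a).

(b) By H2, the sample has a joint density. Its closest pair is therefore almost surely unique. Let $\delta_1<\delta_2$ be the two smallest pair distances. The simple mode maximizes

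$$\sum_{\mathbf j\ne\mathbf i}\exp\big(-|X_{\mathbf i}-X_{\mathbf j}|^2/2b^2\big).$$

This sum is at least $e^{-\delta_1^2/2b^2}$ on the closest pair, and at most $me^{-\delta_2^2/2b^2}$ elsewhere. Theorem 3.1(b) now gives the first assertion.

For the second, put $r_m=m^{-2/d}$. For $H$ smooth and compactly supported on $\mathbb R^d\times\mathbb R$, the function

$$F(x,y)=H\Big(\frac{x+y}2,\frac{|x-y|^2}{r_m^2}\Big)$$

has size $m^{-2}$. Consider the $k$-th moment of the sum of $F$ over unordered pairs. By (i) and (ii), the configurations with given $(v,\kappa,\ell)$ contribute at most

$$C\,(p^N/m)^{v-\ell}\,m^{2\kappa-v}.$$

Only $v=\ell=2\kappa$ survives. In such configurations, any two pairs are equal or disjoint, and distinct sites are more than $p$ apart. By (iii), the moment converges to

$$\sum_{\Pi}\prod_{E\in\Pi}\frac12\iint H(x,|z|^2)^{\operatorname{Card}E}f(x)^2\,dx\,dz,$$

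where $\Pi$ runs over the partitions of $\{1,\dots,k\}$.

These are the moments of a Poisson integral, and they determine its law. Hence the point process of midpoints and rescaled squared distances converges to a Poisson process on $\mathbb R^d\times[0,\infty)$ with intensity proportional to $f(x)^2u^{d/2-1}\,dx\,du$.

No points escape to infinity in the first coordinate. Indeed, by H2, the expected number of pairs at distance at most $ur_m$ with a member outside $\{|x|\le t\}$ is at most $Cu^d\,\mathbb P(|X|>t)$. The point with the smallest second coordinate therefore converges in distribution. Because the intensity is a product measure, its first coordinate has limiting density $f^2/R(f)$. Both members of the pair are within $O_{\mathbb P}(r_m)$ of their midpoint. $\square$

## References

[S] The source paper on the simple mode estimate for spatial processes (running title: *Simple mode of a density*), in particular equations (4.1)–(4.2).

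[M] Minimum-spacing midpoints and their application to mode estimation (2026). arXiv:2612.18415.

Abraham, C., Biau, G., Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *Canad. J. Statist.* 31, 23–34.

Abraham, C., Biau, G., Cadre, B. (2004). On the asymptotic properties of a simple estimate of the mode. *ESAIM Probab. Stat.* 8, 1–11.

Azaïs, J.-M., Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

Carlen, E. A., Loss, M. (1993). Sharp constant in Nash's inequality. *Internat. Math. Res. Notices* 1993(7), 213–215.

Chacón, J. E., Duong, T. (2010). Multivariate plug-in bandwidth selection with unconstrained pilot bandwidth matrices. *Test* 19, 375–398.

Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. *Canad. J. Statist.* 7, 159–167.

Dreier, I., Ehm, W., Gneiting, T., Richards, D. (2001). Improved bounds for Laue's constant and multivariate extensions. *Math. Nachr.* 228, 109–122.

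Duong, T., Hazelton, M. L. (2003). Plug-in bandwidth matrices for bivariate kernel density estimation. *J. Nonparametr. Stat.* 15, 17–30.

Elbert, Á. (1977). Concavity of the zeros of Bessel functions. *Studia Sci. Math. Hungar.* 12, 81–88.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hall, P., Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 6, 109–115.

Scott, D. W., Tapia, R. A., Thompson, J. R. (1977). Kernel density estimation revisited. *Nonlinear Anal.* 1, 339–372.

Scott, D. W., Terrell, G. R. (1987). Biased and unbiased cross-validation in density estimation. *J. Amer. Statist. Assoc.* 82, 1131–1146.

Sheather, S. J., Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *J. Roy. Statist. Soc. B* 53, 683–690.

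Silverman, B., Brown, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 815–825.
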